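\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\KLL}{\mathcal{KLL}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\meas}{meas}
\allowdisplaybreaks

\title{Integral input-to-state stabilization under measurement errors\\ for fully measured plants and detectable analytic plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Russo proved that a hybrid system is integral input-to-state stable (iISS) exactly when it is 0-input uniformly globally asymptotically stable (0-UGAS) and has the uniform bounded energy bounded state (UBEBS) property. We prove a design counterpart in which the input is a measurement error: if one hybrid controller achieves 0-UGAS and another achieves UBEBS, then a third achieves iISS. The plant is either a locally Lipschitz control system whose whole state is measured, or a real-analytic control system that is input-output-to-state stable. For these plants, iISS can be achieved if and only if the plant is asymptotically controllable with vanishing controls and can be kept bounded for one unit of time under bounded errors. The second condition is automatic when the unforced plant is forward complete. The controller is finite-dimensional, time-invariant and free of Zeno behavior, and the errors may be arbitrarily large. The iISS gain depends on the plant, and an example shows that it cannot be fixed in advance.
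\end{abstract}

\section{Introduction}

Hybrid systems combine continuous evolution with instantaneous updates. In the formalism of \cite{GST} they include feedback loops that contain timers, samplers and logic. A basic measure of robustness for such loops is \emph{integral input-to-state stability} (iISS) \cite{S98}, which bounds the state by a decaying transient plus a function of the input energy. Its Lyapunov theory is developed in \cite{ASWa} for differential equations, in \cite{NKG} for hybrid systems and in \cite{WLR} for hybrid systems with memory. A second line of work splits iISS into two weaker properties, \emph{0-input uniform global asymptotic stability} (0-UGAS) and \emph{uniform bounded energy bounded state} (UBEBS). This was done in \cite{ASWb} for differential equations and in \cite{HM} for switched systems. Liu and Russo \cite{LR} did it for hybrid systems, and they close by proposing that such characterizations be used in control design.

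These results test a given closed loop. They do not tell whether a plant admits a controller that makes the loop iISS. The question is particularly delicate when the disturbance is a measurement error. Freeman \cite{F95} found a globally stabilizable plant that no continuous static feedback makes input-to-state stable (ISS) with respect to such errors. General asymptotically controllable plants can be stabilized by sampled or hybrid feedback that tolerates \emph{sufficiently small} errors, where the admissible size depends on the state or on the region of operation \cite{S99,PGT}. In the control-affine case one can also obtain ISS with respect to actuator errors, but the measurement errors must still be small \cite{MRS}. Global estimates for errors of arbitrary size are known under structural assumptions: for strict-feedback plants \cite{FK}, for linear plants with magnitude outputs \cite{NS}, and for polynomial plants that satisfy suitable algebraic conditions \cite{CBD}. For partial measurements there are general existence results on abstract regulators \cite{S81}, on semiglobal practical stabilization \cite{ST} and on global stabilization with a norm estimator \cite{PA}. To the best of our knowledge, there has been no characterization of the nonlinear plants that can be made iISS with respect to measurement errors, even when the whole state is measured.

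This work gives one for two classes: locally Lipschitz plants whose state is measured, and real-analytic plants that are detectable in the sense of input-output-to-state stability. We show that the two halves of the Liu--Russo theorem may be supplied by \emph{different} controllers. In fact, much less is needed. The first half can be replaced by open-loop asymptotic controllability with vanishing controls. The second can be replaced by the ability to keep the state bounded for one unit of time under bounded errors, by any causal law, which may depend on the bounds. Both conditions are necessary. Within these classes, therefore, the only obstruction that measurement errors add to the stabilization problem is a loss of boundedness in finite time.

The controller alternates between identifying the state and steering it in open loop, as in \cite{S81,ST}. It selects its scale with the norm estimator of \cite{KSW}, which was used for output feedback in \cite{PA}; changing scales by logic is familiar from \cite{BL}. The main new step is an identification experiment of \emph{arbitrary precision} that tolerates gross errors during a \emph{fixed fraction} of its duration, while it also keeps the plant bounded. Brief bursts of bounded error, which are cheap for every integral gain, cannot defeat it. Persistent small errors are handled by making the gain steep near zero. This last device is suggested by Angeli's theorem that, in discrete time, global asymptotic stability implies iISS \cite{A99}.

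Section~\ref{sec:prelim} fixes the setting, states the main result and shows by an example that two of its restrictions are unavoidable. Section~\ref{sec:nec} derives the necessary conditions. The controller is built in Section~\ref{sec:ctrl} and analyzed in Section~\ref{sec:proof}. Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The Euclidean norm is $|\cdot|$, the closed ball of radius $r$ about the origin is $\B(r)$, and $\meas$ is Lebesgue measure. The classes $\cK$, $\cK_\infty$, $\KL$ and $\KLL$ are as in \cite{LR}. Hybrid time domains and solutions are as in \cite{GST,LR}. A \emph{signal} is a measurable, locally essentially bounded function of the ordinary time $t$. A \emph{step signal} is a right-continuous, piecewise constant signal on $[0,\infty)$ with finitely many discontinuities.

\subsection{Plants and hybrid controllers}

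Consider the plant
\begin{equation}\label{plant}
\dot x=f(x,u),\qquad y=h(x)+e,
\end{equation}
with state $x\in\R^n$, control $u\in\R^m$, measurement $y\in\R^p$ and measurement error $e\in\R^p$. Throughout, $f$ is locally Lipschitz, $h$ is $C^1$, $f(0,0)=0$ and $h(0)=0$. We write $\phi(t,\xi,u)$ for the solution from $\xi$ under a control signal $u$, and $\bar h(r):=\max_{|x|\le r}|h(x)|$. \emph{Continuous dependence} refers to the following consequence of Gronwall's inequality. A solution on $[0,T]$ persists, and changes uniformly little, when $\xi$ is perturbed slightly and $u$ is perturbed slightly in $L^1$ within a uniformly bounded set.

Two states $\xi,\xi'$ are \emph{indistinguishable} if $h(\phi(t,\xi,u))=h(\phi(t,\xi',u))$ for every control signal $u$, as long as both solutions exist. Otherwise they form a \emph{distinguishable pair}.

A \emph{controller} is a hybrid system with state $\zeta\in\R^{n_c}$,
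\begin{equation}\label{ctrl}
\begin{cases}\dot\zeta=F_c(\zeta,y)&\zeta\in C_c,\\ \zeta^+\in G_c(\zeta)&\zeta\in D_c,\end{cases}
\qquad u=\mu(\zeta),
\end{equation}
together with a nonempty compact set $\cA_c\subset S:=C_c\cup D_c$ on which $\mu$ vanishes. We require:
\begin{enumerate}[label=C\arabic*]
\item\label{C1} The sets $C_c,D_c$ are closed, and $F_c:C_c\times\R^p\to\R^{n_c}$ and $\mu:S\to\R^m$ are continuous. The map $G_c:D_c\rightrightarrows S$ is locally bounded, with nonempty values and closed graph.
\item\label{C2} $F_c(\zeta,y)$ belongs to the contingent cone of $C_c$ at $\zeta$, for all $\zeta\in C_c\setminus D_c$ and all $y$.
\item\label{C3} There is no infinite sequence in $D_c$ with $\zeta_{i+1}\in G_c(\zeta_i)$.
\end{enumerate}
The closed loop $\cH$ has state $X=(x,\zeta)$ and input $e$, and $x$ does not change at jumps. By \ref{C1}, it satisfies the Standing Assumptions of \cite{LR}. Conditions \ref{C2} and \ref{C3} prevent a controller from achieving stability by stopping time, as the next lemma shows. A solution of \eqref{ctrl} driven by a given signal $y$ is called a \emph{response} to $y$.

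\begin{lem}\label{lem:cont}
Let $e$ be a signal on $[0,\infty)$. If $t$ is bounded on the domain of a maximal solution of $\cH$, then this solution is unbounded. The same holds for a maximal response to a signal $y$ on $[0,\infty)$.
\end{lem}

\begin{proof}
Suppose that both $t$ and the solution are bounded. Then the flow speed is bounded as well. If there are infinitely many jumps, the displacement by flow between consecutive jumps tends to zero. A diagonal limit of the tails of the sequence of pre-jump states then contradicts \ref{C3}, since $G_c$ has closed graph.

If there are finitely many jumps, the solution has an end point with $\zeta\in S$. If $\zeta\in D_c$, it can jump. Otherwise \ref{C2} and Nagumo's theorem give a flow, on an interval of uniform length, for all step signals with a given bound. By approximation in $L^1$ and the Arzel\`a--Ascoli theorem, there is a flow for the given signal. Both cases contradict maximality.
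\end{proof}

\subsection{Stability definitions}

Let $\omega(X)$ be the distance from $X$ to $\cA:=\{0\}\times\cA_c$. Along a solution we abbreviate $\omega(X(t,j))$ by $\omega(t,j)$.

\begin{defn}
The closed loop $\cH$ is \emph{iISS} if there are $\beta\in\KLL$, $\chi\in\cK_\infty$ and a \emph{gain} $\gamma\in\cK$ such that all solutions satisfy
\begin{equation}\label{iiss}
\omega(t,j)\le\beta(\omega(0,0),t,j)+\chi\Big(\int_0^t\gamma(|e(s)|)\dd s\Big).
\end{equation}
It is \emph{0-UGAS} if such an estimate holds for the solutions with $e=0$. It is \emph{UBEBS} if there are $\alpha,\kappa\in\cK_\infty$, $c>0$ and a gain $\gamma\in\cK$ such that all solutions satisfy
\begin{equation}\label{ubebs}
\alpha(\omega(t,j))\le\kappa(\omega(0,0))+\int_0^t\gamma(|e(s)|)\dd s+c.
\end{equation}
\end{defn}

\begin{thm}[{Liu and Russo \cite[Theorem 1]{LR}}]\label{thm:LR}
$\cH$ is iISS if and only if it is 0-UGAS and UBEBS.
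\end{thm}

The energy used in \cite{LR} also contains a sum of $\gamma(|e|)$ over the jumps. In $\cH$ the error enters only the flow map, so it can be set to zero at the jump times without changing the solution. The two versions of each property therefore agree.

The remaining definitions concern the plant alone.

\begin{defn}
The plant is \emph{input-output-to-state stable} (IOSS) if there are $\beta\in\KL$ and $\gamma_1,\gamma_2\in\cK$ such that, as long as a solution exists,
\[
|x(t)|\le\max\big\{\beta(|x(0)|,t),\ \gamma_1(\|u\|_{L^\infty[0,t]}),\ \gamma_2(\|h(x)\|_{L^\infty[0,t]})\big\}.
\]
\end{defn}

For linear plants this is detectability, and it holds trivially if $h(x)=x$. By \cite[Theorem 1 and Section 5]{KSW}, an IOSS plant admits a $C^1$ function $V$ and $\alpha_1,\alpha_2,\sigma\in\cK_\infty$ such that, for all $x$ and $u$,
\begin{equation}\label{V}
\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\qquad
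\langle\nabla V(x),f(x,u)\rangle\le-V(x)+\sigma(|u|)+\sigma\big(\tfrac12|h(x)|\big).
\end{equation}

\begin{defn}\label{def:gac}
The plant is \emph{globally asymptotically controllable with vanishing controls} (GAC) if there is $\beta_0\in\KL$ such that every $\xi\in\R^n$ admits a control signal $u_\xi$ with
\[
|\phi(t,\xi,u_\xi)|+|u_\xi(t)|\le\beta_0(|\xi|,t)\qquad\forall t\ge0.
\]
\end{defn}

A \emph{causal law} is any map $\mathsf K$ from step signals $y$ to control signals such that $y=y'$ on $[0,t)$ implies $\mathsf K(y)=\mathsf K(y')$ almost everywhere on $[0,t)$. It may be discontinuous and time-varying, and it may have unlimited memory.

\begin{defn}\label{def:conf}
The plant is \emph{confinable} if for every $s>0$ there are $M\ge s$ and a causal law $\mathsf K$ with values bounded by $M$ that have the following property. If $y$ is a step signal, $t\le1$, and $x$ solves $\dot x=f(x,\mathsf K(y))$ on $[0,t]$, then
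\[
|x(0)|\le s\ \text{ and }\ |y-h(x)|\le s\text{ on }[0,t)\quad\Longrightarrow\quad|x(t)|\le M.
\]
\end{defn}

Confinability involves no gain, no convergence and no time beyond $t=1$. The main result is the following.

\begin{thm}\label{thm:main}
Let the plant \eqref{plant} be IOSS. Suppose that $h$ is injective, or that $f$ and $h$ are real analytic. Then the following are equivalent:
\begin{enumerate}[label=\arabic*)]
\item Some controller makes the closed loop iISS.
\item Some controller makes the closed loop 0-UGAS, and some controller, possibly a different one, makes it UBEBS.
\item The plant is GAC and confinable.
\end{enumerate}
In 1) one can take $n_c=\max\{2n+4,\,p+5\}$.
\end{thm}

By Lemma~\ref{lem:cont}, all maximal solutions of an iISS loop are defined for all $t\ge0$, for every error signal. In particular, none is Zeno.

If $\dot x=f(x,0)$ is forward complete, the law $\mathsf K=0$ shows that the plant is confinable. This gives the next statement.

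\begin{cor}\label{cor}
Let $\dot x=f(x,0)$ be forward complete. Suppose that $h(x)=x$, or that the plant is real analytic and IOSS. Then some controller makes the closed loop iISS with respect to measurement errors if and only if the plant is GAC.
\end{cor}

No observability is required. As an illustration, the nonholonomic integrator $\dot x=(u_1,u_2,x_1u_2-x_2u_1)$ can be made iISS from the single measurement $y=|x|^2+e$.

The implication $1)\Rightarrow2)$ is contained in Theorem~\ref{thm:LR}. We prove $2)\Rightarrow3)$ in Section~\ref{sec:nec} and $3)\Rightarrow1)$ in Sections~\ref{sec:ctrl} and~\ref{sec:proof}. First we show that the gain has to depend on the plant, and that confinability does not follow from GAC.

\begin{prop}\label{prop:sharp}
Let $\gamma_0\in\cK$. There are two smooth plants with $n=2$, $m=1$ and $h(x)=x$, both globally asymptotically stable under the feedback $u=x_2$, such that:
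\begin{enumerate}[label=\alph*)]
\item the first is forward complete, but no controller makes it iISS with gain $\gamma_0$;
\item no controller makes the second iISS with any gain.
\end{enumerate}
\end{prop}

\begin{proof}
Take smooth $a,\psi:\R\to[0,1]$ with $a=0$ on $(-\infty,1]$, $a=1$ on $[2,\infty)$, $\psi(0)=1$ and $\psi=0$ outside $[-1,1]$. For $b\in\{0,2\}$ and a smooth positive function $\rho$, consider
\[
\dot x_1=-(1-a(x_1))x_1+a(x_1)x_1^b\Big(1-2\psi\Big(\frac{u-x_2}{\rho(x_1)}\Big)\Big),\qquad
\dot x_2=-(1-a(x_1))x_2 .
\]
The feedback $u=x_2$ is globally asymptotically stabilizing. For $b=0$ the plant is forward complete.

Choose a nonincreasing $\delta:[0,\infty)\to(0,1]$ with $\int_0^\infty\gamma_0(\delta(t))\dd t<\infty$. For $j\ge3$ put $\epsilon_j:=\delta(2j)/(12(j+2)^2)$, and fix a finite $\epsilon_j$-dense subset of the rectangle $\Pi_j:=[j-\frac14,j+\frac14]\times[0,1]$. A \emph{history} is a choice $c^3,\dots,c^j$ of one point from each of these subsets. Let $N_j$ be the number of histories ending at index $j$.

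A history defines a signal $y$ as follows. Set $t_3=0$. On $[t_i,t_{i+1})$ the signal starts at $c^i$ and obeys $\dot y=(y_1^b,0)$, and $t_{i+1}$ is the time at which $y_1$ reaches $i+1$. Then $t_{i+1}-t_i\le2(i-1)^{-b}$. Put $\rho_j:=2^{-j}\epsilon_j/(4N_j)$ and choose $\rho$ with $\rho\le\rho_j$ on $[j-1,j+2]$. This completes the definition of the plants.

Fix any controller and its initial state. For each history choose a maximal response that extends the one chosen for its predecessor, and put $u=0$ after a response has ended. Call $\xi_2\in[0,1]$ \emph{bad} if, for some $j$ and some history,
\[
\meas\{t\in[t_j,t_{j+1}):|u(t)-\xi_2|\le\rho_j\}>\epsilon_j .
\]
By Fubini's theorem and Markov's inequality, the bad values have measure at most $\sum_{j\ge3}4N_j\rho_j/\epsilon_j=\frac14$. Start the plant at $(3,\xi_2)$ with $\xi_2$ not bad.

Suppose that $x(t_j)\in\Pi_j$ and $x_2(t_j)=\xi_2$, and choose $c^j$ within $\epsilon_j$ of $x(t_j)$. Let $\Lambda(r):=\int_2^rs^{-b}\dd s$. While $x_1\in[j-1,j+2]$, we have $x_2=\xi_2$ and $\frac{\mathrm d}{\mathrm dt}(\Lambda(x_1)-\Lambda(y_1))=-2\psi$. Hence $|\Lambda(x_1)-\Lambda(y_1)|\le3\epsilon_j$, so that $|x_1-y_1|\le\delta(2j)/4\le\frac14$. It follows that $x_1$ stays in that interval until $t_{j+1}$, that $x(t_{j+1})\in\Pi_{j+1}$, and that $|y(t)-x(t)|\le\delta(2j)\le\delta(t)$ on $[t_j,t_{j+1})$.

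We obtain a closed-loop solution with $|e(t)|\le\delta(t)$. It is unbounded: either $x_1\to\infty$ along it, or the response ends earlier and Lemma~\ref{lem:cont} applies. Its error has finite energy for the gain $\gamma_0$. If $b=2$, then $\sup_jt_j<\infty$ and the energy is finite for every gain. Both conclusions contradict \eqref{iiss}.
\end{proof}

\section{Necessary conditions for achieving 0-UGAS and UBEBS}\label{sec:nec}

Each half of statement 2) yields one half of statement 3).

\begin{lem}\label{lem:nec1}
If some controller makes the closed loop 0-UGAS, then the plant is GAC.
\end{lem}

\begin{proof}
Take a maximal solution with $e=0$ from $(\xi,\zeta_0)$, where $\zeta_0\in\cA_c$. It is bounded, so it is defined for all $t\ge0$. Along it, $|x|\le\omega(t,j)\le\beta(|\xi|,t,0)$. Since $\mu$ is continuous and vanishes on the compact set $\cA_c$, there is $\alpha\in\cK_\infty$ with $|\mu(\zeta)|\le\alpha(\omega(X))$. The control generated along this solution therefore serves as $u_\xi$.
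\end{proof}

\begin{lem}\label{lem:nec2}
If some controller makes the closed loop UBEBS, then the plant is confinable.
\end{lem}

\begin{proof}
Fix $s>0$ and $\zeta_0\in\cA_c$. By \eqref{ubebs} there is $M_0\ge s$ such that $|x|,|\zeta|\le M_0$ for $t\le1$, along all solutions with $|x(0,0)|\le s$, $\zeta(0,0)=\zeta_0$ and $|e|\le s$.

Assign to each step signal $y$ a maximal response from $\zeta_0$, by induction on the number of discontinuities. For constant $y$ choose any. If the last discontinuity of $y$ is at $t_1$, let $y^-$ be the signal that keeps the preceding value forever. Follow the response to $y^-$ for $t<t_1$, and extend it to a maximal response to $y$. This assignment is causal.

Let $\mathsf K(y)=\mu(\zeta)$ until the response first satisfies $|\zeta|\ge M_0+1$, and let $\mathsf K(y)=0$ afterwards. By Lemma~\ref{lem:cont}, the response does not end before this cutoff. The values of $\mathsf K$ are bounded by some $M\ge M_0$. Under the premises of Definition~\ref{def:conf}, the pair $(x,\zeta)$ is a closed-loop solution with $|e|\le s$ up to time $t$ or the cutoff, whichever comes first. By the choice of $M_0$, the cutoff cannot come before $t$, and $|x(t)|\le M_0$.
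\end{proof}

\section{A hybrid controller for confinable plants}\label{sec:ctrl}

In this section and the next, the plant satisfies the hypotheses of Theorem~\ref{thm:main} and is GAC and confinable.

\subsection{Technical tools for identifying and steering the state}

The first tool is a small dither that makes every piecewise polynomial control informative at almost every instant. It is a relative of Sussmann's universal inputs \cite{Su}. We need a version that can be added to a control dictated by a feedback law. Let $a_k:=2^{-k^2}$, let $\mathbf e_1,\mathbf e_2,\dots$ be the coordinate vectors of $\R^m$ repeated cyclically, and define
\[
v(t):=\sum_{k\ge1}a_k\sin(t/a_k^2)\,\mathbf e_k .
\]
This function is continuous and $|v|\le1$. A \emph{dithered control} is a control $w+\epsilon v$ on $[0,1]$, where $\epsilon>0$ and $w$ is piecewise polynomial with finitely many pieces.

\begin{lem}\label{lem:dither}
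Let $x,x'$ be solutions of the plant on $[0,1]$ under the same dithered control $u$. If $(x(1),x'(1))$ is a distinguishable pair, then $h(x(t))\ne h(x'(t))$ for almost every $t\in[0,1]$.
\end{lem}

\begin{proof}
If $h$ is injective, this follows from uniqueness of solutions. Let $f$ and $h$ be analytic, and suppose that the outputs agree on a set $I$ of positive measure. Put $\pi(t):=(x(t),x'(t))$, which is a Lipschitz curve.

If $t\in(0,1)$ is not a breakpoint of $w$, then, uniformly in $s\in[0,2\pi]$,
\begin{equation}\label{incr}
u(t+a_k^2s)-u(t)=\epsilon a_k\big(\sin(t/a_k^2+s)-\sin(t/a_k^2)\big)\mathbf e_k+o(a_k)\qquad(k\to\infty).
\end{equation}
Indeed, $w$ contributes $O(a_k^2)$. The terms of $v$ with index $l<k$ contribute at most $2\pi a_k^2\sum_{l<k}a_l^{-1}$, and those with $l>k$ at most $2\sum_{l>k}a_l$. All three quantities are $o(a_k)$.

\emph{Claim.} If $\Gamma:\R^{2n}\times\R^m\to\R$ is analytic and $\Gamma(\pi(t),u(t))=0$ for almost every $t\in I$, then $\Gamma(\pi(t),\cdot)\equiv0$ for almost every $t\in I$.

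Let $I'$ be the subset of $I$ on which $\Gamma(\pi,u)$ vanishes. Let $t\in I'$ be a density point of $I'$ that is not a breakpoint. The difference of sines in \eqref{incr} has modulus at least $\frac12$ for a set of $s$ of measure at least $2\pi/3$. For all large $k$ we can therefore choose such an $s$ with $t+a_k^2s\in I'$. Since $\pi$ changes by $O(a_k^2)$ between these two times, Taylor's formula gives
\[
\tfrac12\epsilon a_k\,|\partial_u\Gamma(\pi(t),u(t))\mathbf e_k|=o(a_k).
\]
Every coordinate vector occurs infinitely often, so $\partial_u\Gamma(\pi(t),u(t))=0$. By iteration, all derivatives of $\Gamma$ with respect to $u$ vanish at $(\pi(t),u(t))$ for almost every $t\in I$. Analyticity proves the claim.

For $c\in\R^m$, let $L_c$ be the Lie derivative along $(f(x,c),f(x',c))$. Suppose that $g:\R^{2n}\to\R$ is analytic and $g\circ\pi=0$ almost everywhere on $I$. Then the derivative $(L_{u(t)}g)(\pi(t))$ also vanishes almost everywhere on $I$. By the claim, so does $(L_cg)\circ\pi$, for every $c$.

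Apply this repeatedly, starting from the components $g$ of $h(x)-h(x')$. Let $\Sigma$ be the common zero set of the countably many functions $L_{c_1}\cdots L_{c_l}g$ with $l\ge0$ and $c_i\in\mathbb Q^m$. Then $\pi(t)\in\Sigma$ for some $t\in I$. Along a solution from $\Sigma$ with a constant rational control, each of these functions is analytic in time and has zero Taylor series. So the closed set $\Sigma$ is invariant under such controls and, by continuous dependence, under all controls. Consequently $\pi(1)\in\Sigma$, and all pairs in $\Sigma$ are indistinguishable. This is a contradiction.
\end{proof}

The controller will be assembled from finite programs of the following form. Put $d:=\max\{2n+1,p+2\}$. Shorter vectors are padded with zeros.

A \emph{routine} is a finite rooted tree. Each node $q$ carries a duration $\theta_q\in(0,1]$ and continuous maps $\mu_q:[0,1]\to\R^m$ and $g_q:[0,1]\times\R^p\to\R^d$, with $|g_q(\tau,y)|\le1+|y|$. Each edge $(q,q')$ carries a closed set $Z_{qq'}\subset\R^d$, and the sets on the edges leaving a node that is not a leaf cover $\R^d$. An \emph{execution} starts at the root. At node $q$ it runs for one \emph{slot}: the variables $\tau$ and $z$ start from zero and obey
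\begin{equation}\label{slot}
\dot\tau=1/\theta_q,\qquad\dot z=g_q(\tau,y),\qquad u=\mu_q(\tau)
\end{equation}
until $\tau=1$. The execution then stops if $q$ is a leaf. Otherwise it passes to any child $q'$ with $z\in Z_{qq'}$.

A routine can \emph{record} $z$ with any prescribed accuracy on any prescribed ball. To do so, cover a larger ball by finitely many closed sets whose diameters do not exceed that accuracy, and add the closure of its complement. Since the graph is a tree, the current node determines all earlier records.

A \emph{probe} is defined like a routine, except that its leaves, called \emph{outcomes}, have no slot and are reached at time $1$ exactly. Let $P\subset\R^n\times\R^n$. A probe \emph{separates} $P$ on a class of executions if the final plant states of two executions in that class with the same outcome never form a pair in $P$.

Near the origin we use probes with a single slot, so that the jump rate stays bounded. The dimension count in the next proof is Whitney's projection argument; see also \cite{SYC}.

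\begin{lem}\label{lem:small}
Let $K\subset\R^n$ be compact, and let $\epsilon>0$ be such that the solutions from $K$ under $u=\epsilon v$ exist on $[0,1]$. Let $P$ be a compact set of distinguishable pairs and let $r\in(0,1]$. Then there is a probe with one slot, with control $\epsilon v$ and with $|g_q|\le r$, that separates $P$ on the executions with $x(0)\in K$ and $e=0$.
\end{lem}

\begin{proof}
Let $Y_\xi(t):=h(\phi(t,\xi,\epsilon v))$. Let $P'$ be the compact set of pairs in $K\times K$ whose final states form a pair in $P$. By Lemma~\ref{lem:dither}, $Y_\xi\ne Y_{\xi'}$ on $P'$. Finitely many continuous test functions detect all these differences, by compactness. So there is a continuous $\Phi:[0,1]\to\R^{L\times p}$ such that the Lipschitz map $\Theta(\xi):=\int_0^1\Phi(t)Y_\xi(t)\dd t$ satisfies $\Theta(\xi)\ne\Theta(\xi')$ on $P'$.

If $L>2n+1$, the set $\{\lambda(\Theta(\xi)-\Theta(\xi')):\lambda\in\R,\ (\xi,\xi')\in P'\}$ has measure zero in $\R^L$, being a locally Lipschitz image of a subset of $\R^{2n+1}$. Projecting along a direction outside this set lowers $L$ by one and preserves the property. We may thus assume $L\le d$.

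Let $\operatorname{sat}$ be the projection onto a ball that contains all values $Y_\xi(t)$. Take $g_q(\tau,y):=c\,\Phi(\tau)\operatorname{sat}(y)$, with $c>0$ so small that $|g_q|\le r$. Without errors, the slot ends with $z=c\Theta(x(0))$. It suffices to record $z$ on a ball containing $c\Theta(K)$, with an accuracy smaller than $c\min_{P'}|\Theta(\xi)-\Theta(\xi')|$.
\end{proof}

The next lemma is the central step. Its point is that the constant $1/40$ depends neither on $s$ nor on $P$. The trigonometric test functions in its proof are the random Fourier features of \cite{RR}, used here as an error-correcting code.

\begin{lem}\label{lem:large}
For every $s\ge1$ there is $R>0$ with the following property. For every compact set $P$ of distinguishable pairs there are a probe, a number $\delta>0$ and an integer $N\ge1$ such that the executions with
\begin{equation}\label{adm}
|x(0)|\le s,\qquad\meas\{t\in[0,1]:|e(t)|>\delta\}\le\frac1{40},\qquad\int_{\{t\in[0,1]:\,|e(t)|>s\}}|e(t)|\dd t\le\frac1N
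\end{equation}
exist on $[0,1]$ and satisfy $|x|,|u|\le R$, and the probe separates $P$ on them.
\end{lem}

\begin{proof}
\emph{Step 1: keeping the state bounded.} Apply Definition~\ref{def:conf} with $s':=s+4+\bar h(s)$ to obtain $M$ and $\mathsf K$, and put $R:=M+1$. Choose $N$ so large that $h(x(\cdot))$ varies by at most $1$ on intervals of length $2/N$, along all solutions with $|x|,|u|\le R$. Let $I_l:=[l/N,(l+1)/N)$ for $0\le l<N$. By \eqref{adm}, the mean of $|e|$ over each $I_l$ is at most $s+1$. Fix a finite $\frac12$-dense subset $\mathcal Y$ of $\B(\bar h(R)+s+2)\subset\R^p$.

The records made in Step 2 will give the mean of $y$ over $I_{l-1}$ at time $l/N$. Their error will be at most $\frac12$, provided that $x$ has stayed in $\B(R)$. Define a step signal $\tilde y$ by $\tilde y=0$ on $I_0$ and, on $I_l$ with $l\ge1$, as a point of $\mathcal Y$ nearest to this approximate mean. Values that are not yet determined may be set to zero, since $\mathsf K$ is causal.

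The restriction of $\mathsf K(\tilde y)$ to $I_l$ is known at time $l/N$, and only finitely many such restrictions occur. Replace each by a polynomial that is bounded by $M$ on $I_l$ and close to it in $L^1$, and add $\epsilon v$ with $0<\epsilon\le1$. This is the control applied by the probe. It belongs to a finite set $\mathcal W$ of dithered controls, indexed by $\mathcal Y^{N-1}$ and bounded by $R$.

Let $\bar x$ be the solution from $x(0)$ under $\mathsf K(\tilde y)$. Choose the polynomials and $\epsilon$ so that, by Gronwall's inequality,
\[
|x-\bar x|\le\tfrac12,\qquad|h(x)-h(\bar x)|\le1
\]
as long as $x$ and $\bar x$ both remain in $\B(R)$. During that time $|\tilde y-h(\bar x)|\le\bar h(s)+1\le s'$ on $I_0$. On the later intervals,
\[
|\tilde y-h(\bar x)|\le1+(s+1)+1+1\le s'.
\]
The four terms account for the recording and rounding, the mean error, the delay and the difference $h(x)-h(\bar x)$. Confinability gives $|\bar x|\le M$, and hence $|x|\le M+\frac12$. So neither solution reaches the boundary of $\B(R)$, and both exist on $[0,1]$.

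\emph{Step 2: identification.} Let $\mathcal T$ be the set of triples $(u,\xi,\xi')$ such that $u\in\mathcal W$ and the solutions from $\xi$ and $\xi'$ under $u$ stay in $\B(R)$ on $[0,1]$ and end at a pair in $P$. It is compact. Denote the two error-free outputs by $Y$ and $Y'$. They are bounded and Lipschitz, uniformly on $\mathcal T$.

By Lemma~\ref{lem:dither}, the continuous functions $\int_0^1\exp(-\lambda^2|Y-Y'|^2/2)\dd t$ on $\mathcal T$ decrease to zero as $\lambda\to\infty$. By Dini's theorem, some $\lambda$ makes this integral at most $\frac18$ on all of $\mathcal T$. The integrand is the characteristic function of a Gaussian measure on $\R^p$, evaluated at $Y-Y'$. That measure is a weak limit of uniform distributions on finite lists, whose characteristic functions then converge locally uniformly. Hence there are $\nu_1,\dots,\nu_L\in\R^p$ with
\[
\frac1L\sum_{l=1}^L\int_0^1\cos\langle\nu_l,Y-Y'\rangle\dd t\le\frac14\qquad\text{on }\mathcal T.
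\]
Put $\varphi_l(y):=(\cos\langle\nu_l,y\rangle,\sin\langle\nu_l,y\rangle)$. Since $|\varphi_l(Y)-\varphi_l(Y')|\ge\frac12|\varphi_l(Y)-\varphi_l(Y')|^2=1-\cos\langle\nu_l,Y-Y'\rangle$, we obtain
\begin{equation}\label{avg}
\frac1L\sum_{l=1}^L\int_0^1|\varphi_l(Y)-\varphi_l(Y')|\dd t\ge\frac34\qquad\text{on }\mathcal T.
\end{equation}

Divide $[0,1]$ into $J$ equal slots, where $J$ is a multiple of $NL$, and assign $\varphi_1,\dots,\varphi_L$ to the slots cyclically. Let $A_i(Y)$ be the integral of the assigned function $\varphi_l(Y(t))$ over slot $i$. The integrands are uniformly Lipschitz, so $\sum_i|A_i(Y)-A_i(Y')|$ differs from the left side of \eqref{avg} by $O(1/J)$, uniformly on $\mathcal T$. Fix $J$ such that
\begin{equation}\label{sep}
\sum_{i=1}^J|A_i(Y)-A_i(Y')|\ge\frac12\qquad\text{on }\mathcal T.
\end{equation}
In each slot use $g_q(\tau,y):=(y,\varphi_l(y))$, and record $z$ with accuracy $1/(10J)$ on $\B(\bar h(R)+s+2)$. This ball contains $z$ as long as $x$ has stayed in $\B(R)$. The first components give each mean required in Step 1 within $\frac1{10}$.

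Finally, choose $\delta$ with $\delta\max_l|\nu_l|\le\frac1{20}$. For $y=Y+e$, condition \eqref{adm} gives
\[
\sum_{i=1}^J|A_i(y)-A_i(Y)|\le2\cdot\frac1{40}+\frac1{20}=\frac1{10}.
\]
Two executions with the same outcome have used the same control and made the same records. If both satisfy \eqref{adm}, their error-free outputs therefore satisfy $\sum_i|A_i(Y)-A_i(Y')|\le\frac3{10}$. By \eqref{sep}, their final states do not form a pair in $P$.
\end{proof}

The last tool turns an outcome into a steering control. Put
\[
\ell(x,u):=\sigma(|u|)+\sigma(2|h(x)|),\qquad\bar\ell(a):=\max_{|x|,|u|\le a}\ell(x,u).
\]
Given $R,r>0$, let
\begin{equation}\label{Uc}
U:=\beta_0(R,0)\ge R,\qquad c:=r+\bar\ell(U).
\end{equation}
A control $w$ on $[0,T]$ \emph{serves} $\xi$ if $\phi(\cdot,\xi,w)$ exists on $[0,T]$ and the solution of
\[
\dot H=-H+\ell(\phi(t,\xi,w),w(t)),\qquad H(0)=c,
\]
satisfies $H<2c$ on $[0,T]$ and $H(T)<r/4$.

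\begin{lem}\label{lem:steer}
For all $R,r>0$ there are an integer $T\ge1$ and a compact set $P$ of distinguishable pairs with the following property. If $\Omega\subset\B(R)$ and $(\Omega\times\Omega)\cap P=\emptyset$, then a single continuous control $w:[0,T]\to\B(U)$ serves all points of $\Omega$.
\end{lem}

\begin{proof}
For $\xi\in\B(R)$, the control $u_\xi$ of Definition~\ref{def:gac} gives $\ell\le\bar\ell(\beta_0(R,t))$. This bound is at most $c$ and tends to zero. So there is an integer $T$, independent of $\xi$, such that $u_\xi$ serves $\xi$. By continuous dependence, a continuous approximation of $u_\xi$ with values in $\B(U)$ also serves $\xi$, and the set of states that it serves is open. Thus finitely many continuous controls $w_i$ serve open sets $O_i$ that cover $\B(R)$, where $O_i$ is the set of all states served by $w_i$.

Let $\xi\in O_i$, and let $\xi'$ be indistinguishable from $\xi$. Under $w_i$, the solution from $\xi'$ has the same output as the solution from $\xi$. By \eqref{V} it cannot escape on $[0,T]$. Since $\ell$ depends only on the control and the output, $\xi'\in O_i$.

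Choose compact sets $E_i\subset O_i$ that cover $\B(R)$, and put $P:=\bigcup_iE_i\times(\B(R)\setminus O_i)$. This is a compact set of distinguishable pairs. If $\Omega$ is as in the statement and meets $E_i$, then $\Omega\subset O_i$.
\end{proof}

\subsection{Construction of the controller}

\emph{The routines.} Choose $r_0\in(0,1]$ such that the unforced solutions from $\{V\le2r_0\}$ exist on $[0,1]$. For each \emph{level} $k\in\mathbb Z$ put
\[
r_k:=2^kr_0,\qquad K_k:=\{x:V(x)\le2r_k\}.
\]
For $k\le0$, choose $\epsilon_k\in(0,r_k]$ such that the solutions from $K_k$ under $\epsilon_kv$ exist on $[0,1]$. Let $R_k$ be the maximum of $\epsilon_k$ and of the norms of these solutions. For $k\ge1$, put $s_k:=\max\{k,\alpha_1^{-1}(2r_k)\}$, and let $R_k$ be given by Lemma~\ref{lem:large} for $s=s_k$.

Apply \eqref{Uc} and Lemma~\ref{lem:steer} to $(R_k,r_k)$ to obtain $U_k,c_k,T_k$ and $P_k$. Then take a probe that separates $P_k$. For $k\le0$ it comes from Lemma~\ref{lem:small} with $(K,\epsilon,r)=(K_k,\epsilon_k,r_k)$. For $k\ge1$ it comes from Lemma~\ref{lem:large}, together with constants $\delta_k$ and $N_k$. Call the executions covered by the respective lemma \emph{admissible}.

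For each outcome, the final states of the admissible executions with that outcome form a set $\Omega$ as in Lemma~\ref{lem:steer}. Replace the outcome by a chain of $T_k$ slots of unit length, with $g_q=0$, that applies a control serving $\Omega$. The result is the \emph{routine of level $k$}. Its set of nodes is denoted by $Q_k$.

As $k\to-\infty$ we have $R_k\to0$, and hence $U_k\to0$ and $c_k\to0$. The thresholds
\[
B_k:=3\max_{l\le k}c_l
\]
are therefore finite and nondecreasing. They satisfy $B_k\ge r_k$ and tend to zero as $k\to-\infty$.

\emph{The state space.} Identify $Q_k$ with a finite subset of $(r_{k-1},r_k]$. Add a \emph{rest node} $q=0$ of level $-\infty$, regarded as a leaf, with $\theta_0=1$, $\mu_0=0$ and $g_0=0$. The set $Q:=\{0\}\cup\bigcup_kQ_k$ is closed, and $0$ is its only accumulation point. Put $B(q):=B_k$ for $q\in Q_k$ and $B(q):=0$ at the rest node. The controller state and its target set are
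\[
\zeta=(q,\tau,\eta,z)\in S:=Q\times[0,1]\times[0,\infty)\times\R^d,\qquad
\cA_c:=\{\zeta\in S:q=0,\ \eta=0,\ z=0\}.
\]
Thus $n_c=d+3$, and $\omega(X)=|(x,q,\eta,z)|$ for $\zeta\in S$.

\emph{Flows.} The control is $u=\mu_q(\tau)$. On $C_c:=\{\zeta\in S:\eta+\tau\le B(q)+1\}$, the controller flows according to \eqref{slot} and
\begin{equation}\label{eta}
\dot q=0,\qquad\dot\eta=-\eta+\sigma(|u|)+\sigma(|y|).
\end{equation}

\emph{Jumps.} Every jump resets $\tau$ and $z$ to zero and keeps $\eta$. There are two kinds, and $D_c$ is the set on which at least one is allowed.
\begin{itemize}
\item An \emph{advance} is allowed if $\tau=1$, $\eta\le B(q)$ and $q$ is not a leaf. It moves to a child $q'$ with $z\in Z_{qq'}$.
\item A \emph{restart} is allowed if $\eta+\tau\ge B(q)+1$, or if $\tau=1$ and $q$ is a leaf. It moves to the root of a level $k$ with $r_{k-1}\le\eta\le r_k$, or to the rest node if $\eta=0$.
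\end{itemize}

\begin{lem}\label{lem:wp}
These data satisfy \ref{C1}--\ref{C3}.
\end{lem}

\begin{proof}
For $q\in Q_k$ with $k\le0$ we have $\theta_q=1$, $|\mu_q|\le U_k$ and $|g_q|\le r_k$. Hence $F_c$, $\mu$ and $B$ are continuous, also at $q=0$, and $C_c$ is closed. The restart map has closed graph and satisfies $q^+\le2\eta$. An advance keeps the level. So the jump map is locally bounded. A limit of advances is either an advance, or it starts at a point with $q=0$, $\tau=1$, $\eta=0$ and ends at $\zeta=0$, in which case it is a restart. Thus $D_c$ and the graph of $G_c$ are closed, which proves \ref{C1}.

On $C_c\setminus D_c$ we have $\tau<1$ and $\eta+\tau<B(q)+1$. Also $\dot q=0$, $\dot\tau>0$, and $\dot\eta\ge0$ when $\eta=0$. This gives \ref{C2}. After any jump, $\tau=0$ and $\eta\le B(q)$, so $\zeta\notin D_c$. This gives \ref{C3}.
\end{proof}

\section{Proof for the main result}\label{sec:proof}

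We show that the controller just constructed makes the closed loop UBEBS and 0-UGAS. A \emph{round} is the part of a solution from one restart to the next. It has a fixed level and consists of finitely many slots.

Put $W:=\max\{V(x)-\eta,0\}$. This quantity does not change at jumps. Since $\sigma(\frac12|h(x)|)\le\sigma(|y|)+\sigma(|e|)$ and $\sigma(|y|)\le\sigma(2|h(x)|)+\sigma(2|e|)$, it follows from \eqref{V} and \eqref{eta} that, almost everywhere,
\begin{equation}\label{Weta}
\dot W\le-W+\sigma(|e|),\qquad\dot\eta\le-\eta+\ell(x,u)+\sigma(2|e|).
\end{equation}

During a round of level at most $k$, we have $\eta\le B_k+1$, whatever the error is. Define $k_0:=0$, and let $k_{i+1}$ be the least integer with $r_{k_{i+1}}>B_{k_i}+1$. This sequence is strictly increasing, and
\begin{equation}\label{band}
\text{a round of level at most }k_i\text{ is followed by a round of level at most }k_{i+1}.
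\end{equation}
We call the set of levels $k_i<k\le k_{i+1}$ \emph{band $i$}. By \eqref{band}, the level cannot skip a band on its way up.

Choose $\gamma\in\cK_\infty$ such that
\begin{equation}\label{gain}
\begin{aligned}
\gamma(a)&\ge a+\sigma(2a)&&\text{for all }a\ge0,\\
\gamma(a)&\ge N_ka&&\text{for all }k\ge1\text{ and }a\ge s_k,\\
\gamma(\delta_k)&\ge1/(i+1)&&\text{for all }i\ge0\text{ and all }k\text{ in band }i.
\end{aligned}
\end{equation}
Such a function exists. Since $s_k\ge k$, the second line imposes finitely many conditions on each bounded interval and none on $[0,1)$. For the third line, take a strictly decreasing sequence $\Delta_i\to0$ with $0<\Delta_i\le\delta_k$ on band $i$, and interpolate the values $1/(i+1)$ at the points $\Delta_i$. Put $\varepsilon_0:=\min\{r_0/4,1/40\}$.

\begin{lem}\label{lem:prog}
Consider a completed round of level $k\in\mathbb Z$ that starts with $W\le r_k$. Suppose that $e=0$ during the round, or that $k$ lies in band $i$ and the integral of $\gamma(|e|)$ over the round is at most $\varepsilon_0/(i+1)$. Then the next round has level at most $k-1$.
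\end{lem}

\begin{proof}
Let the round start at $t=0$. At that time $\eta\le r_k$, so $x\in K_k$. Set $e=0$ after the end of the round, and let the routine run on if it was interrupted. By \eqref{gain}, the probe is then executed admissibly, and $\int\sigma(2|e|)\dd t\le r_k/4$.

During the probe, $|x|,|u|\le R_k\le U_k$. So the solution of $\dot H=-H+\ell(x,u)$ with $H(0)=r_k$ satisfies $H\le c_k$ on $[0,1]$. The control applied afterwards serves $x(1)$. Hence $H<2c_k$ on $[0,1+T_k]$ and $H(1+T_k)<r_k/4$.

By \eqref{Weta}, $\eta\le H+r_k/4<B_k$ throughout the round. The routine is therefore not interrupted. It ends with $\eta<r_k/2=r_{k-1}$, and the restart selects a level below $k$.
\end{proof}

\begin{lem}\label{lem:ubebs}
The closed loop is UBEBS with gain $\gamma$.
\end{lem}

\begin{proof}
Let $s>0$. Consider a solution up to a hybrid time $(t,j)$, with $\omega(0,0)\le s$ and $\int_0^t\gamma(|e|)\le s$. By \eqref{Weta}, $W\le\alpha_2(s)+s$ throughout. Before the first restart, $q$ stays in its initial level and $\eta\le\max\{s,B(q)+1\}$. So there is an index $i_0$, depending only on $s$, such that $r_{k_{i_0}}\ge\alpha_2(s)+s$ and such that the initial level and the level of the first round are at most $k_{i_0}$.

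Suppose that a round of level greater than $k_{i_1+1}$ has begun, where $i_1\ge i_0$. For each $i$ with $i_0\le i\le i_1$, consider the round that precedes the first round of level greater than $k_{i+1}$. By \eqref{band}, its level lies in band $i$, so these rounds are distinct. Each is followed by a higher level. By Lemma~\ref{lem:prog},
\[
s\ge\int_0^t\gamma(|e|)\ge\varepsilon_0\sum_{i=i_0}^{i_1}\frac1{i+1}.
\]
The harmonic series diverges, so $i_1$ is bounded in terms of $s$.

All levels are therefore bounded above in terms of $s$. So are $q$, $\eta$ and $V(x)\le\eta+W$. So is $|z|$, because $z$ is reset after at most one unit of time and $|\dot z|\le1+|h(x)|+\gamma(|e|)$. Consequently there is $\alpha\in\cK_\infty$, independent of $s$ and of the solution, with $\omega(t,j)\le\alpha^{-1}(s+1)$. Letting $s$ decrease to $\omega(0,0)+\int_0^t\gamma(|e|)$ gives \eqref{ubebs}.
\end{proof}

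\begin{lem}\label{lem:ugas}
The closed loop is 0-UGAS.
\end{lem}

\begin{proof}
Let $e=0$. By Lemmas~\ref{lem:ubebs} and~\ref{lem:cont}, every maximal solution is bounded and defined for all $t\ge0$. It thus has infinitely many rounds. By \eqref{Weta}, $W$ is nonincreasing and tends to zero.

We first show that for every $\varepsilon>0$ there is $\varrho(\varepsilon)>0$ such that
\begin{equation}\label{local}
\omega\le\varrho(\varepsilon)\text{ at some time}\ \Longrightarrow\ \omega\le\varepsilon\text{ from then until just after the next restart.}
\end{equation}
Suppose that $\omega\le\varrho$ at some time. Until the next restart, $q\le2\varrho$ and $W\le\alpha_2(\varrho)$. Each flow interval in this period starts with $\eta\le\max\{\varrho,B(q)\}$, $V(x)\le\eta+W$ and $|z|\le\varrho$, and it lasts at most one unit of time. These bounds, and the bounds on $\mu_q$ and $g_q$, tend to zero with $\varrho$. By continuous dependence at the equilibrium, $x$ is uniformly small on all these intervals, however many there are. Hence so are $\eta$ and $z$. The restart gives $q^+\le2\eta$. This proves \eqref{local}.

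If a round of level at most $k$ starts with $W\le r_k$, then it starts with
\[
\omega\le\omega_k:=2r_k+\alpha_1^{-1}(2r_k).
\]
Given $\varepsilon>0$, choose $k'$ with $\omega_{k'}\le\varrho(\varepsilon)$, and then $k''\le k'$ with $\omega_{k''}\le\varrho(r_{k'})$. Call a round \emph{trapped} if its level is at most $k'$ and it starts with $W\le r_{k''}$. By \eqref{local}, $\omega\le\varepsilon$ during a trapped round.

The round after a trapped round is trapped. If the level exceeds $k''$, it decreases by Lemma~\ref{lem:prog}. If the level is at most $k''$, then \eqref{local} gives $q\le r_{k'}$ after the restart, so the next level is at most $k'$.

Suppose that $\omega(0,0)\le\varrho(\min\{\varepsilon,r_{k'}\})$ and $\alpha_2(\omega(0,0))\le r_{k''}$. Then $\omega\le\varepsilon$ until the first round begins, and this round is trapped. So $\cA$ is stable. Along an arbitrary solution, $W\le r_{k''}$ holds eventually. From then on every level above $k''$ is followed by a lower one, so a trapped round occurs. Since $\varepsilon$ is arbitrary, $\cA$ is globally attractive.

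Under the hybrid basic conditions, which follow from \ref{C1}, a stable and globally attractive compact set admits an estimate $\omega(t,j)\le\tilde\beta(\omega(0,0),t+j)$ with $\tilde\beta\in\KL$ \cite[Theorems 6.8 and 7.12]{GST}. This is 0-UGAS.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:LR} gives $1)\Rightarrow2)$. Lemmas~\ref{lem:nec1} and~\ref{lem:nec2} give $2)\Rightarrow3)$. Assume 3). By Lemma~\ref{lem:wp}, the construction of Section~\ref{sec:ctrl} yields a controller, of dimension $d+3=\max\{2n+4,p+5\}$. By Lemmas~\ref{lem:ubebs} and~\ref{lem:ugas}, the closed loop is UBEBS and 0-UGAS. By Theorem~\ref{thm:LR}, it is iISS.
\end{proof}

\section{Discussion and Conclusion}\label{sec:concl}

For IOSS plants that are real analytic or have an injective output map, the decomposition of iISS into 0-UGAS and UBEBS extends from the analysis of a loop to the existence of a controller, when the disturbance is a measurement error. The two requirements reduce to asymptotic controllability with vanishing controls and to boundedness over one unit of time. When the unforced plant is forward complete, only the first remains.

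The theorem is an existence result. The routines come from compactness arguments, there are infinitely many levels, and no bound on the size of the routines is given. The gain may be very steep at zero and may grow very fast. Proposition~\ref{prop:sharp} shows that no single gain serves all smooth plants, so a natural next question is which plants admit a given gain, such as a quadratic one. We do not claim that IOSS is necessary. Smooth nonanalytic plants with partial measurements, controls that cannot vanish at the target, and disturbances acting directly on the plant are not covered.

\begin{thebibliography}{99}

\bibitem{A99} D. Angeli. Intrinsic robustness of global asymptotic stability. \emph{Systems \& Control Letters}, 38:297--307, 1999.

\bibitem{ASWa} D. Angeli, E. D. Sontag, and Y. Wang. A characterization of integral input-to-state stability. \emph{IEEE Transactions on Automatic Control}, 45:1082--1097, 2000.

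\bibitem{ASWb} D. Angeli, E. D. Sontag, and Y. Wang. Further equivalences and semiglobal versions of integral input to state stability. \emph{Dynamics and Control}, 10:127--149, 2000.

\bibitem{BL} R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. \emph{IEEE Transactions on Automatic Control}, 45:1279--1289, 2000.

\bibitem{CBD} H. Chen, A. Bisoffi, and C. De Persis. Data-driven input-to-state stabilization with respect to measurement errors. arXiv:2309.09050, 2023.

\bibitem{F95} R. A. Freeman. Global internal stabilizability does not imply global external stabilizability for small sensor disturbances. \emph{IEEE Transactions on Automatic Control}, 40:2119--2122, 1995.

\bibitem{FK} R. A. Freeman and P. V. Kokotovi\'c. \emph{Robust Nonlinear Control Design}. Birkh\"auser, 1996.

\bibitem{GST} R. Goebel, R. G. Sanfelice, and A. R. Teel. \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

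\bibitem{HM} H. Haimovich and J. L. Mancilla-Aguilar. A characterization of integral ISS for switched and time-varying systems. \emph{IEEE Transactions on Automatic Control}, 63:578--585, 2018.

\bibitem{KSW} M. Krichman, E. D. Sontag, and Y. Wang. Input-output-to-state stability. \emph{SIAM Journal on Control and Optimization}, 39:1874--1928, 2001. Numbering as in arXiv:math/9911233.

\bibitem{LR} S. Liu and A. Russo. Further characterizations of integral input-to-state stability for hybrid systems. \emph{Automatica}, 163:111484, 2024. arXiv:2212.07011.

\bibitem{MRS} M. Malisoff, L. Rifford, and E. D. Sontag. Global asymptotic controllability implies input-to-state stabilization. \emph{SIAM Journal on Control and Optimization}, 42:2221--2238, 2004.

\bibitem{NS} D. Ne\v si\'c and E. D. Sontag. Input-to-state stabilization of linear systems with positive outputs. \emph{Systems \& Control Letters}, 35:245--255, 1998.

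\bibitem{NKG} N. Noroozi, A. Khayatian, and R. Geiselhart. A characterization of integral input-to-state stability for hybrid systems. \emph{Mathematics of Control, Signals, and Systems}, 29, 2017. arXiv:1606.07508.

\bibitem{PA} L. Praly and A. Astolfi. Global asymptotic stabilization by output feedback under a state norm detectability assumption. In \emph{Proceedings of the 44th IEEE Conference on Decision and Control}, 2005.

\bibitem{PGT} C. Prieur, R. Goebel, and A. R. Teel. Hybrid feedback control and robust stabilization of nonlinear systems. \emph{IEEE Transactions on Automatic Control}, 52:2103--2117, 2007.

\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. In \emph{Advances in Neural Information Processing Systems 20}, 2007.

\bibitem{SYC} T. Sauer, J. A. Yorke, and M. Casdagli. Embedology. \emph{Journal of Statistical Physics}, 65:579--616, 1991.

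\bibitem{ST} H. Shim and A. R. Teel. Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback. \emph{Automatica}, 39:441--454, 2003.

\bibitem{S81} E. D. Sontag. Conditions for abstract nonlinear regulation. \emph{Information and Control}, 51:105--127, 1981.

\bibitem{S98} E. D. Sontag. Comments on integral variants of ISS. \emph{Systems \& Control Letters}, 34:93--100, 1998.

\bibitem{S99} E. D. Sontag. Clocks and insensitivity to small measurement errors. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 4:537--557, 1999.

\bibitem{Su} H. J. Sussmann. Single-input observability of continuous-time systems. \emph{Mathematical Systems Theory}, 12:371--393, 1979.

\bibitem{WLR} W. Wang, N. Li, and W. Ren. A characterization of integral input-to-state stability for hybrid systems with memory. arXiv:2604.21542, 2026.

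\end{thebibliography}

\end{document}
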